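\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\cH{\mathcal{H}}
\def\dist{\textup{dist}}

\begin{document}

\title{Identification of heat conduction coefficients from one thermometer and a random initial temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by applications of the Levenberg-Marquardt method with singular scaling, we ask what the temperature history at one interior point, in one experiment, reveals about a heat conductor. The sources do not depend on time, and the initial temperature is known and contains an arbitrarily small Gaussian component of finite smoothness. Almost surely, the following holds for all smooth coefficients at once. In every dimension $d\ge2$, the history determines an isotropic conductivity, the heat capacity and the perfusion coefficient, up to a common constant factor, on the region visible from the thermometer along geodesics. This is the whole body if it is convex and its diffusivity is constant near the boundary. In a rectangle whose diffusivity is constant and diagonal near the boundary, the conductivity may be fully anisotropic. The same statements hold for the linearized problems. For normalized affine models of such media with $n$ parameters, $2n+1$ exact readings at generic times then give a unique solution, to which the method converges locally quadratically for every scaling matrix.
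\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. We study the heat conduction problem
\begin{equation}\label{model}
\begin{aligned}
&C\,u_t=\nabla\cdot(K\nabla u)-qu+g\ \text{ in }\Omega\times(0,\infty),\qquad u(\cdot,0)=u_0,\\
&u=0\ \text{ on }\Gamma_0,\qquad K\nabla u\cdot\mathbf n+hu=f\ \text{ on }\partial\Omega\setminus\Gamma_0 .
\end{aligned}
\end{equation}
The closed set $\Gamma_0\subset\partial\Omega$ may be empty. The functions $g\in C^\infty(\overline\Omega)$, $f\in L^2(\partial\Omega)$ and $0\le h\in L^\infty(\partial\Omega)$ are known and independent of time, and $u_0$ is known. The unknown is the \emph{medium} $\theta=(K,C,q)$. It consists of a symmetric positive definite conductivity $K$, a heat capacity $C>0$ and a perfusion coefficient $q\ge0$, all in $C^\infty(\overline\Omega)$. We call $D=K/C$ the diffusivity. A thermometer at $\xi\in\Omega$ provides the \emph{record}
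\[
y_{\theta,\xi}(t)=u(\xi,t),\qquad t\in I,
\]
where $I\subset(0,\infty)$ is any nonempty open interval.

Boos, Gon\c calves and Baz\'an \cite{BGB} reconstruct $q$ and $K$ in a rectangle from interior temperatures, using the Levenberg-Marquardt method with Singular Scaling (LMMSS). They prove local quadratic convergence under a completeness condition and an error bound, following \cite{YF}. Nonzero residues and noise are treated in \cite{F1,F2}. This theory does not say whether a coefficient that fits the data is the true one. Indeed, the orthotropic example of \cite{BGB} indicates several exact fits, although the temperature is measured at every mesh point.

In one space dimension, uniqueness from point measurements is well known \cite{Pierce,CGHR}. In higher dimensions, a single point has been used together with infinitely many experiments \cite{BT}. A single experiment has been used together with observations on an open set \cite{HLYZ,FK} or, for waves with pseudorandom or random sources, on the boundary \cite{HLO1,HLO2}. Two boundary points suffice for a source problem in a disc \cite{RZ}, and one random input suffices for coefficients in a finite-dimensional manifold \cite{Random}. We know of no published result that recovers a general conductivity in \eqref{model}, with $d\ge2$, from one experiment and finitely many point sensors. The problem is formally underdetermined, since the unknowns depend on $d$ variables and the data on one.

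We show that it nevertheless has a unique solution when $u_0$ contains a random component of finite smoothness, however small (Assumption~\ref{A1}). Outside a single null set of initial temperatures, the following statements hold for all smooth media. In each of them, $K$, $C$ and $q$ are determined simultaneously, up to a common constant factor.
\begin{itemize}
\item One record determines an isotropic medium, among isotropic media, on the region visible from $\xi$. This is all of $\Omega$ if $\Omega$ is convex and $D$ is constant near $\partial\Omega$ (Theorem~\ref{thm:iso}).
\item In a rectangle with $D$ constant and diagonal near the boundary, and a Dirichlet or smooth Robin condition on each side, one record determines a fully anisotropic medium (Theorem~\ref{thm:rect}). This fails in a disc.
\item In any dimension, with $\Omega$ convex and $D$ constant near $\partial\Omega$, a given anisotropic medium is determined by almost every choice of $d(d+1)/2$ thermometers (Theorem~\ref{thm:several}).
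\end{itemize}
The medium need not be close to a constant, and its geodesics may be trapped or have conjugate points. No change of variables is left undetermined.

The proof compares two counts. The difference of two records is an affine function of $u_0$. Smooth media form a set of very small metric entropy, so a random $u_0$ can be a zero of such a function only if the singular values of its linear part decay faster than every power. On the other hand, a difference between the media along a geodesic through $\xi$ excludes such decay. The covering argument is modelled on embedding theorems for sets of finite dimension \cite{SYC,HK}. Extracting information from the high frequencies of one random realization is an idea found in \cite{LPS}. Interior wave fronts are used to identify coefficients in \cite{MY}, where a failure in anisotropic media is also shown.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:local} shows what a record determines along one geodesic, and Section~\ref{sec:global} derives the uniqueness theorems. In Section~\ref{sec:app} they are applied to LMMSS. Section~\ref{sec:final} has closing remarks, and one technical proof is in the appendix.

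\section{Preliminaries and auxiliary results}\label{sec:pre}

The letter $c$ denotes positive constants that may change from line to line. The singular values of a compact operator $T$ are $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$. We make one assumption on the experiment.

\begin{assumption}\label{A1}
The initial temperature is $u_0=\bar u+\sum_j Z_j\,Se_j$. Here $\bar u\in L^2(\Omega)$ is fixed, the $Z_j$ are independent standard normal variables, $\{e_j\}$ is the canonical basis of $\ell^2$, and $S:\ell^2\to L^2(\Omega)$ is a Hilbert-Schmidt operator whose range contains $H^r_0(\Omega)$ for some integer $r$.
\end{assumption}

By the closed graph theorem, $S$ has a bounded right inverse $S^+:H^r_0(\Omega)\to\ell^2$. For example, if $\overline\Omega\subset(-\pi,\pi)^d$, $r>d/2$ and $\varepsilon>0$, we may take
\[
u_0(x)=\bar u(x)+\varepsilon\sum_{k\in\mathbb Z^d}(1+|k|)^{-r}\big(Z_k\cos(k\cdot x)+Z_k'\sin(k\cdot x)\big).
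\]
This series belongs to $C^j$ for $j<r-d/2$. The perturbation of $\bar u$ can therefore be made small in any prescribed $C^j$ norm.

\subsection{A covering lemma}

Let $n(\varepsilon)$ denote the least number of balls of radius $\varepsilon$ that cover a given metric space. For a bounded set in $C^s$ of a cube in $\R^d$, with the distance of $C^{s_0}$, $s_0<s$, we have
\begin{equation}\label{entropy}
\log n(\varepsilon)\le c\,\varepsilon^{-d/(s-s_0)}.
\end{equation}
For $s_0=0$ this is the Kolmogorov-Tikhomirov bound \cite{KT}. The general case follows from $\|v\|_{C^{s_0}}\le c\|v\|_{C^0}^{1-s_0/s}\|v\|_{C^s}^{s_0/s}$.

\begin{lemma}\label{lem:cover}
Let Assumption~\ref{A1} hold. Let $\cH$ be a real Hilbert space and $\Pi$ a metric space with $\log n(\varepsilon)\le c\varepsilon^{-\kappa}$. Suppose that $T_p\in\mathcal L(L^2(\Omega),\cH)$ and $b_p\in\cH$ are Lipschitz functions of $p\in\Pi$, and let $\alpha>0$ satisfy $\kappa(\alpha+1)<1$. Then, almost surely, there is $J_0$ such that for all $p\in\Pi$ and $J\ge J_0$,
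\[
T_pu_0+b_p=0\quad\Longrightarrow\quad\sigma_J(T_pS)\le J^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_J=\{p:\sigma_J(T_pS)>J^{-\alpha}\}$. Choose a $J^{-\alpha-1}$-net $\Pi_J'\subset\Pi_J$ with at most $\exp(cJ^{\kappa(\alpha+1)})$ points. For fixed $p\in\Pi_J$, the coordinates of $T_pu_0+b_p$ along the first $J$ left singular vectors of $T_pS$ are independent normal variables with standard deviations above $J^{-\alpha}$. Their densities are at most $J^\alpha/\sqrt{2\pi}$, so
\[
\mathbb P\big(\|T_pu_0+b_p\|\le J^{-\alpha}\big)\le(2/\pi)^{J/2}.
\]
The sum of these probabilities over all $J$ and $p\in\Pi_J'$ is finite. By the Borel-Cantelli lemma, almost surely $\|T_pu_0+b_p\|>J^{-\alpha}$ on $\Pi'_J$ for all large $J$. For every $p\in\Pi_J$ it follows that
\[
\|T_pu_0+b_p\|\ge J^{-\alpha}-c(1+\|u_0\|_{L^2})J^{-\alpha-1},
\]
which is positive for large $J$.
\end{proof}

\subsection{The transformed record}

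Let $V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_0\}$ and
\[
\mathfrak a_\theta(v,\varphi)=\int_\Omega(K\nabla v\cdot\nabla\varphi+qv\varphi)+\int_{\partial\Omega}hv\varphi,\qquad
\ell(\varphi)=\int_\Omega g\varphi+\int_{\partial\Omega}f\varphi .
\]
The form $\mathfrak a_\theta$ on $V$ defines a nonnegative self-adjoint operator $A_\theta$ in $L^2(\Omega,C\,dx)$ with compact resolvent. In the interior,
\begin{equation}\label{A}
A_\theta v=-\nabla\cdot(D\nabla v)-D\nabla\log C\cdot\nabla v+(q/C)\,v .
\end{equation}
The Laplace transform $\hat u(z)=\int_0^\infty e^{tz}u(\cdot,t)\,dt$ extends to $z\notin[0,\infty)$ as
\begin{equation}\label{laplace}
\hat u(z)=R_\theta(z)\,(Cu_0-\ell/z),\qquad R_\theta(z)=(\mathfrak a_\theta-zC)^{-1}:V'\to V .
\end{equation}
Put $\nu=d+2$ and $\Sigma=\{\zeta\in\mathbb C:1/2<\operatorname{Im}\zeta<3/2\}$. The \emph{transformed record} is
\[
Y_{\theta,\xi}(\zeta)=\big[\partial_\zeta^\nu\,\hat u(\zeta^2)\big](\xi),\qquad\zeta\in\Sigma .
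\]
The derivatives make the evaluation at $\xi$ meaningful. We have
\begin{equation}\label{T}
Y_{\theta,\xi}=T_{\theta,\xi}u_0+b_{\theta,\xi},\qquad
(T_{\theta,\xi}\varphi)(\zeta)=\big[\partial^\nu_\zeta(A_\theta-\zeta^2)^{-1}\varphi\big](\xi),
\end{equation}
where $b_{\theta,\xi}$ is the contribution of $\ell$.

A \emph{direction} is a real triple $\dot\theta=(\dot K,\dot C,\dot q)$ in $C^\infty(\overline\Omega)$ with $\dot K$ symmetric. A dot over a quantity denotes its derivative at $\theta$ in this direction. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:transform}
There are integers $M$ and $s_0$, depending only on $d$, with the following properties. Let $\cH$ be the real Hilbert space of holomorphic functions on $\Sigma$ with $\|Y\|_{\cH}^2=\iint_\Sigma|Y|^2|\zeta|^{-2M}<\infty$.
\begin{itemize}
\item[(a)] The operators $T_{\theta,\xi},\dot T_{\theta,\xi}:L^2(\Omega)\to\cH$ are bounded, and $b_{\theta,\xi},\dot b_{\theta,\xi}\in\cH$. For each $R$, all four are Lipschitz functions of $(\theta,\dot\theta,\xi)\in C^{s_0}\times C^{s_0}\times\R^d$ on the set where $\|\theta\|_{C^{s_0}},\|\dot\theta\|_{C^{s_0}}\le R$ and
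\begin{equation}\label{class}
K\ge R^{-1}\mathrm{Id},\qquad C\ge R^{-1},\qquad\dist(\xi,\partial\Omega)\ge R^{-1}.
\end{equation}
\item[(b)] The record is jointly analytic in $t>0$ and $\theta\in C^{s_0}$. If $y_{\theta,\xi}=y_{\tilde\theta,\xi}$ on $I$, then $Y_{\theta,\xi}=Y_{\tilde\theta,\xi}$. If $\dot y_{\theta,\xi}=0$ on $I$, then $\dot Y_{\theta,\xi}=0$.
\end{itemize}
\end{lemma}

Cauchy's estimates give, for $Y\in\cH$,
\begin{equation}\label{eval}
|Y^{(j)}(\omega+i)|\le c\,\omega^M\|Y\|_{\cH},\qquad\omega\ge1,\quad j=0,1,2 .
\end{equation}

\subsection{Rays}

A boundary point is \emph{regular} if, in a neighborhood of it, $\partial\Omega$ is smooth and carries either the Dirichlet condition or the Robin condition with smooth $h$.

\begin{definition}
A \emph{ray} of $\theta$ from $\xi$ is a unit speed geodesic $\gamma:[0,t]\to\overline\Omega$ of the metric $D^{-1}$, with $t>0$, $\gamma(0)=\xi$ and $\gamma(t)\in\Omega$. It may meet $\partial\Omega$ finitely many times, transversally and at regular points, where it is reflected by the usual law for this metric. We say that it \emph{arrives at} $(x,\eta)$, where $x=\gamma(t)$ and $\eta=D(x)^{-1}\gamma'(t)$.

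An open set $U$ with $\xi\in U\subset\Omega$ is \emph{visible from} $\xi$ if the endpoints of the rays that stay in $U$, apart from their reflection points, are dense in $U$.
\end{definition}

Let $\{\phi_j\}$ be a real orthonormal basis of $L^2(\Omega,C\,dx)$ with $A_\theta\phi_j=\mu_j^2\phi_j$, $\mu_j\ge0$. The distribution
\[
w(t,x)=\sum_j\frac{\sin(t\mu_j)}{\mu_j}\,\phi_j(\xi)\phi_j(x)
\]
solves $w_{tt}+A_\theta w=0$ with the homogeneous boundary conditions. We need two classical facts.

\begin{theorem}[\cite{H68,Hbook,Taylor}]\label{thm:classical}
Fix a medium $\theta$ and $\xi\in\Omega$.
\begin{itemize}
\item[(a)] For all $k\ge0$, $\sum_{k\le\mu_j<k+1}\phi_j(\xi)^2\le c(1+k)^{d-1}$.
\item[(b)] If a ray of length $t$ arrives at $(x,\eta)$, then $w$ is not microlocally in $H^{1-d/2}$ at the point $(t,x)$ and covector $(-1,\eta)$.
\end{itemize}
\end{theorem}

Part (a) follows from the interior local Weyl law with remainder $O(k^{d-1})$, which holds for any semibounded self-adjoint realization \cite{H68}. For (b), let $\rho$ be the geodesic distance from $\xi$. For small $t>0$ the wave has not reached the boundary, and Hadamard's parametrix \cite[Section~17.4]{Hbook} applies. It expresses $w$ as a smooth nonvanishing multiple of $\chi_+^{(1-d)/2}(t^2-\rho^2)$, plus terms that are one derivative smoother. The Fourier transform of $\chi_+^{a}(s)=s_+^a/\Gamma(a+1)$ has modulus $|\tau|^{-a-1}$ for $\tau\ne0$, which gives (b) for small $t$. Finally, microlocal $H^s$ regularity of a solution is constant along bicharacteristics \cite[Theorem~26.1.4]{Hbook}, and across transversal reflections under Dirichlet or Robin conditions \cite{Taylor}.

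\section{Local uniqueness along rays}\label{sec:local}

We treat the nonlinear and the linearized problems together. Given a medium $\theta$ and $\xi\in\Omega$, consider either of the following situations.
\begin{itemize}
\item[(N)] A medium $\tilde\theta$ satisfies $y_{\tilde\theta,\xi}=y_{\theta,\xi}$ on $I$. We put
\[T=T_{\theta,\xi}-T_{\tilde\theta,\xi},\qquad B=A_{\tilde\theta},\qquad P=A_{\tilde\theta}-A_\theta .\]
\item[(L)] A direction $\dot\theta$ satisfies $\dot y_{\theta,\xi}=0$ on $I$. We put
\[T=-\dot T_{\theta,\xi},\qquad B=A_\theta,\qquad P=\dot A_\theta .\]
\end{itemize}
Here $B$ and $P$ are regarded as differential operators in $\Omega$. Probability is used only in the next lemma.

\begin{lemma}\label{lem:generic}
Under Assumption~\ref{A1}, almost every $u_0$ has the following property. For all $\theta$ and $\xi$, and in every instance of \textup{(N)} or \textup{(L)},
\begin{equation}\label{rapid}
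\sigma_J(TS)=O(J^{-\alpha})\quad\text{as }J\to\infty,\qquad\text{for every }\alpha>0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix positive integers $\alpha$ and $R$, and an integer $s=s(\alpha)>s_0+d(\alpha+1)$. Let $\Pi$ consist of the triples $(\theta,\tilde\theta,\xi)$ in which both media satisfy \eqref{class} and have extensions of $C^s$ norm at most $R$ to a fixed cube containing $\overline\Omega$. Give $\Pi$ the distance of $C^{s_0}\times C^{s_0}\times\R^d$. By \eqref{entropy} and Lemma~\ref{lem:transform}(a), Lemma~\ref{lem:cover} applies to $Y_{\theta,\xi}-Y_{\tilde\theta,\xi}$, with $\kappa=d/(s-s_0)$. In situation (N) this difference vanishes, by Lemma~\ref{lem:transform}(b). Hence, almost surely, $\sigma_J(TS)=O(J^{-\alpha})$ for every instance of (N) in $\Pi$.

The same argument, with triples $(\theta,\dot\theta,\xi)$ and the function $\dot Y_{\theta,\xi}$, treats (L). Now discard the countably many null sets that correspond to the pairs $(\alpha,R)$. For each $\alpha$, any smooth triple belongs to $\Pi$ once $R$ is large.
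\end{proof}

An initial temperature with this property will be called \emph{generic}. We next relate $T$ to $P$. Write $A=A_\theta$ and $(v,\varphi)=\int_\Omega v\varphi\,C\,dx$, and let $\|\cdot\|$ be the norm of $L^2(\Omega,C\,dx)$. For real $\omega$ define
\[
G_\omega=\sum_j\Phi_\omega(\mu_j)\phi_j(\xi)\phi_j,\qquad
\Phi_\omega(\mu)=\partial_\zeta^{\nu+2}\frac1{\mu^2-\zeta^2}\Big|_{\zeta=\omega+i}.
\]
Then $(G_\omega,\varphi)=(T_{\theta,\xi}\varphi)''(\omega+i)$. Since $\int_0^\infty e^{it\zeta}\mu^{-1}\sin(t\mu)\,dt=(\mu^2-\zeta^2)^{-1}$, we also have, in the sense of distributions in $\Omega$,
\begin{equation}\label{fourier}
G_\omega=\int_0^\infty e^{i\omega t}\,(it)^{\nu+2}e^{-t}\,w(t,\cdot)\,dt .
\end{equation}

\begin{lemma}\label{lem:identity}
In situations \textup{(N)} and \textup{(L)}, for $\omega\ge1$ and real $\varphi\in H^2$ with compact support in $\Omega$,
\[
|(G_\omega,P\varphi)|\le c\,\omega^{M+2}\big(\|T\varphi\|_{\cH}+\|TB\varphi\|_{\cH}\big).
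\]
\end{lemma}

\begin{proof}
Differentiate the identity $(A-\zeta^2)^{-1}A\varphi=\varphi+\zeta^2(A-\zeta^2)^{-1}\varphi$ exactly $\nu+2$ times in $\zeta$, and evaluate at $\xi$. This gives
\begin{equation}\label{intertwine}
(T_{\theta,\xi}A_\theta\varphi)''=\mathcal D\,T_{\theta,\xi}\varphi,\qquad
\mathcal D=\zeta^2\partial_\zeta^2+2(\nu+2)\zeta\,\partial_\zeta+(\nu+2)(\nu+1).
\end{equation}
The operator $\mathcal D$ does not depend on the medium. In situation (N), subtract from \eqref{intertwine} the same identity for $\tilde\theta$. In situation (L), differentiate \eqref{intertwine} in the direction $\dot\theta$. In both cases
\[
(T_{\theta,\xi}P\varphi)''=(TB\varphi)''-\mathcal D\,T\varphi ,
\]
and \eqref{eval} completes the proof.
\end{proof}

The next lemma says that differential operators map $G_\omega$ to approximate eigenfunctions of $A$.

\begin{lemma}\label{lem:quasi}
Let $Q$ be a differential operator of order at most $m\le2$ with coefficients in $C_c^\infty(\Omega)$. Put $v_\omega=QG_\omega$ and $\beta=m+(d-3)/2$. Then $v_\omega$ lies in the domain of $A$ and, for $\omega\ge1$,
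\[
\|v_\omega\|\le c\,\omega^\beta,\qquad
\|v_\omega\|_{H^1}+\|(A-\omega^2)v_\omega\|\le c\,\omega^{\beta+1}.
\]
\end{lemma}

\begin{proof}
For $\mu\ge0$ and $\zeta=\omega+i$ we have $|\mu+\zeta|\ge|\mu-\zeta|$. Leibniz' rule, applied to $(\mu-\zeta)^{-1}(\mu+\zeta)^{-1}$, therefore gives
\[
|\Phi_\omega(\mu)|\le c\,(\mu+\omega)^{-1}(1+|\mu-\omega|)^{-\nu-3}.
\]
By Theorem~\ref{thm:classical}(a), for $0\le l\le4$,
\begin{multline*}
\omega^2\|(1+A)^{l/2}G_\omega\|^2+\|(1+A)^{l/2}(A-\omega^2)G_\omega\|^2\\
\le c\sum_{k\ge0}\frac{(1+k)^{2l+d-1}}{(1+|k-\omega|)^{2\nu+4}}\le c\,\omega^{2l+d-1}.
\end{multline*}
In the last step we used $1+k\le2\omega(1+|k-\omega|)$ and $2\nu+4>2l+d$. By interior elliptic regularity, $\|(1+A)^{l/2}v\|$ controls the $H^l$ norm of $v$ near the support of $Q$. Hence $v_\omega$ is a compactly supported $H^2$ function, and the bounds for $\|v_\omega\|$ and $\|v_\omega\|_{H^1}$ follow. The remaining bound follows from
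\[
(A-\omega^2)v_\omega=Q(A-\omega^2)G_\omega+[A,Q]G_\omega,
\]
because $[A,Q]$ has order at most $m+1$.
\end{proof}

We can now prove the result on which the rest of the paper depends.

\begin{theorem}\label{thm:local}
Let $u_0$ be generic, and suppose that \textup{(N)} or \textup{(L)} holds. Let $P$ have order at most $m\in\{0,1,2\}$ on an open set $U\subset\Omega$, and let $p_m$ be its symbol of order $m$. If a ray of $\theta$ from $\xi$ arrives at $(x,\eta)$ with $x\in U$, then $p_m(x,\eta)=0$.
\end{theorem}

\begin{proof}
Choose a real $\chi\in C_c^\infty(U)$ with $\chi(x)=1$. Apply Lemma~\ref{lem:quasi} to $Q=\chi P^*$, where $P^*$ is the formal transpose for $(\cdot,\cdot)$. We claim that, for all large $N$, the set
\[
E_N=\{\omega\in[N,2N]:\ \|v_\omega\|\ge N^{\beta-1/8}\}
\]
has measure at most $N^{3/4}$. Suppose that this fails for arbitrarily large $N$, and put $J=\lfloor N^{1/4}/5\rfloor$. Then $E_N$ contains points $\omega_0,\dots,\omega_{2J}$ at mutual distances at least $N^{1/2}$. Let $\psi_j=v_{\omega_j}/\|v_{\omega_j}\|$.

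First, the $\psi_j$ are almost orthogonal. By Lemma~\ref{lem:quasi},
\[
\|\psi_j\|_{H^1}+\|(A-\omega_j^2)\psi_j\|\le cN^{9/8}.
\]
Since $A$ is self-adjoint and $|\omega_j^2-\omega_k^2|\ge2N^{3/2}$, we obtain $|(\psi_j,\overline{\psi_k})|\le cN^{-3/8}$ for $j\ne k$. The Gram matrix is thus within $cN^{-1/8}$ of the identity. For large $N$, every $v=\sum_ja_j\psi_j$ with $\sum_j|a_j|^2=1$ satisfies
\begin{equation}\label{big}
\|v\|\ge1/2,\qquad\|v\|_{H^1}\le cN^2 .
\end{equation}

Second, the $\psi_j$ are almost linearly dependent. Let $W$ be the space of real $\varphi\in H^{r+2}(\R^d)$ for which $S^+(\chi\varphi)$ and $S^+B(\chi\varphi)$ are orthogonal to the first $J$ right singular vectors of $TS$. It is closed and has codimension at most $2J$. We have $(v_\omega,\varphi)=(G_\omega,P(\chi\varphi))$ and $\|v_{\omega_j}\|\ge N^{-1}$. Since $T=TSS^+$ on $H_0^r(\Omega)$, Lemma~\ref{lem:identity} yields
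\[
|(\psi_j,\varphi)|\le\delta_N\|\varphi\|_{H^{r+2}}\quad\text{for }\varphi\in W,\qquad\delta_N=cN^{M+3}\sigma_J(TS).
\]
So each $C\psi_j$ is within $\delta_N$, in $H^{-r-2}(\R^d)$, of the annihilator of $W$. That space has complex dimension at most $2J$, and there are $2J+1$ functions. Consequently some $v$ as in \eqref{big} satisfies
\[
\|Cv\|_{H^{-r-2}}\le(2J+1)^{1/2}\delta_N .
\]
By \eqref{rapid}, the right-hand side decays faster than every power of $N$. Together with \eqref{big}, this contradicts the interpolation inequality
\[
\|Cv\|_{L^2}^{r+3}\le c\,\|Cv\|_{H^{-r-2}}\|Cv\|_{H^1}^{r+2}.
\]
The claim is proved.

The claim and the bound $\|v_\omega\|\le c\omega^\beta$ give $\int_N^{2N}\|v_\omega\|^2d\omega\le cN^{2\beta+3/4}$. Moreover, $v_{-\omega}=\pm\overline{v_\omega}$ by \eqref{fourier}, and $\|v_\omega\|$ is locally bounded. Summing over dyadic $N$, we find
\[
\int_\R(1+\omega^2)^{s}\|v_\omega\|^2\,d\omega<\infty,\qquad s=-\beta-\tfrac12=1-\tfrac d2-m .
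\]
By \eqref{fourier} and Plancherel's theorem, $\mathbf 1_{t>0}\,t^{\nu+2}e^{-t}Qw$ belongs to $H^s(\R;L^2(\R^d))$. This space is contained in $H^s(\R^{1+d})$ because $s\le0$. Hence $Qw\in H^s_{\rm loc}((0,\infty)\times\Omega)$.

Let $t$ be the length of the ray, and suppose that $p_m(x,\eta)\ne0$. Then $Q$, as an operator of order $m$ in space-time, is elliptic at $(t,x;-1,\eta)$. By microlocal elliptic regularity, $w$ is in $H^{s+m}=H^{1-d/2}$ at that point. This contradicts Theorem~\ref{thm:classical}(b).
\end{proof}

\section{Global uniqueness}\label{sec:global}

If $f$, $g$ and $h$ vanish, then $\theta$ and its positive constant multiples produce the same temperature. The following definition allows for this factor, which is fixed once $C$ is known at one point.

\begin{definition}
The records at $\xi_1,\dots,\xi_k$ \emph{identify} $\theta$ on $U\subset\Omega$ if
\begin{itemize}
\item[(i)] every medium $\tilde\theta$ with the same records is a constant multiple of $\theta$ on $U$;
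\item[(ii)] every direction $\dot\theta$ in which the derivatives of these records vanish is a constant multiple of $\theta$ on $U$.
\end{itemize}
Identification \emph{among} a class of media means that $\tilde\theta$ and $\dot\theta$ are restricted to that class.
\end{definition}

Put $H=\tilde D-D$ in situation (N) and $H=\dot D$ in situation (L). Theorem~\ref{thm:local} with $m=2$ says that
\begin{equation}\label{null}
H(x)\eta\cdot\eta=0\quad\text{whenever a ray from $\xi$ arrives at }(x,\eta).
\end{equation}
The next lemma reduces identification to the vanishing of $H$.

\begin{lemma}\label{lem:lower}
Let $u_0$ be generic, and suppose that \textup{(N)} or \textup{(L)} holds. If $U$ is visible from $\xi$ and $H=0$ on $U$, then $\tilde\theta$, respectively $\dot\theta$, is a constant multiple of $\theta$ on $U$.
\end{lemma}

\begin{proof}
By \eqref{A}, $P=-D\nabla\psi\cdot\nabla+p$ on $U$, where
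\[
\text{(N)}\ \ \psi=\log\frac{\tilde C}C,\ \ p=\frac{\tilde q}{\tilde C}-\frac qC;\qquad\quad
\text{(L)}\ \ \psi=\frac{\dot C}C,\ \ p=\frac{\dot q-\psi q}C .
\]
Since $D\eta=\gamma'$, Theorem~\ref{thm:local} with $m=1$ shows that $\nabla\psi\cdot\gamma'=0$ along every ray that stays in $U$. By continuity and visibility, $\psi=\psi(\xi)$ on $U$. Now $P$ has order zero on $U$, and the same theorem gives $p=0$ on a dense subset, hence on $U$. Thus $\tilde\theta=e^{\psi(\xi)}\theta$ in situation (N). In situation (L) we have $H=(\dot K-\psi K)/C$, so $\dot\theta=\psi(\xi)\theta$.
\end{proof}

\begin{lemma}\label{lem:convex}
If $\Omega$ is convex and $D$ equals a constant matrix $D_0$ near $\partial\Omega$, then any two points of $\Omega$ are joined by a geodesic in $\Omega$.
\end{lemma}

\begin{proof}
Extend $D$ by $D_0$ to $\R^d$. The metric is complete, so the two points are joined by a geodesic in $\R^d$. Choose a compact convex set $\Omega'\subset\Omega$ that contains both points and the support of $D-D_0$. An excursion of the geodesic outside $\Omega'$ would be a straight segment with both endpoints in $\Omega'$, which is impossible.
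\end{proof}

A medium or direction is \emph{isotropic} if its conductivity component is a scalar function times the identity.

\begin{theorem}\label{thm:iso}
Under Assumption~\ref{A1}, the following holds almost surely, for every isotropic medium $\theta$ and every $\xi\in\Omega$. The record at $\xi$ identifies $\theta$, among isotropic media, on each open set visible from $\xi$. In particular, it identifies $\theta$ on all of $\Omega$
\begin{itemize}
\item[(a)] among isotropic media, if $\Omega$ is convex and $D$ is constant near $\partial\Omega$;
\item[(b)] among isotropic media that are real analytic in $\Omega$, if $\theta$ is such a medium, with no further condition on $\Omega$ or $D$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $u_0$ be generic and let $U$ be visible. Since $H$ is scalar, \eqref{null} gives $H=0$ on a dense subset of $U$, hence on $U$. Lemma~\ref{lem:lower} proves the first statement. In case (a), $\Omega$ is visible by Lemma~\ref{lem:convex}. In case (b), a small geodesic ball centered at $\xi$ is visible, and proportionality extends to $\Omega$ by analytic continuation.
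\end{proof}

For anisotropic media, one ray gives only one linear condition on $H(x)$. In a rectangle, reflections supply the others, whatever the medium is inside.

\begin{theorem}\label{thm:rect}
Let $\Omega=(0,l_1)\times(0,l_2)$, and let all boundary points other than the corners be regular. Under Assumption~\ref{A1}, the following holds almost surely. For every $\xi\in\Omega$ and every medium $\theta$ whose diffusivity is a constant diagonal matrix near $\partial\Omega$, the record at $\xi$ identifies $\theta$ on $\Omega$ among all media.
\end{theorem}

\begin{proof}
Let $u_0$ be generic. Tile the plane by repeated reflections of $\Omega$ in its sides, and extend the metric so that these reflections are isometries. By the hypothesis on $D$, the extended metric is smooth and periodic, hence complete, and the grid lines are geodesics. Let $X$ be the infinite set of images of $\xi$, and let $X'$ be the union of $X$ with the vertices of the tiling.

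A geodesic that starts in $X$ is never tangent to a grid line, since it would then coincide with that line. Suppose that it avoids the vertices and ends at $x\in\Omega$. Folding the plane onto $\overline\Omega$ then turns it into a ray from $\xi$ with the same final velocity.

For each pair of distinct points of $X'$ joined by a unique minimizing geodesic, extend that geodesic indefinitely in both directions. The union $E$ of these countably many curves has measure zero. Fix $x\in\Omega\setminus(E\cup\{\xi\})$. For each $z\in X$, choose a minimizing geodesic $\gamma_z$ from $z$ to $x$.

No point $z'\in X'$ lies in the interior of $\gamma_z$. Otherwise the segment from $z$ to $z'$ would remain minimizing beyond $z'$. It would then be the unique minimizing geodesic between these points, and $x$ would belong to $E$. In particular, $\gamma_z$ avoids the vertices. Furthermore, the final velocities of the $\gamma_z$ are all different: if two of them agreed, one geodesic would contain the starting point of the other in its interior.

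Thus rays from $\xi$ arrive at $x$ in infinitely many directions. A nonzero quadratic form in two variables vanishes on at most two lines, so \eqref{null} gives $H(x)=0$. By continuity $H=0$ in $\Omega$. We have also shown that $\Omega$ is visible, and Lemma~\ref{lem:lower} applies.
\end{proof}

The rectangle cannot be replaced by an arbitrary convex domain. Take the unit disc with insulated boundary, $g=q=0$, $C=1$, $\xi=0$ and
\[
K(x)=\mathrm{Id}+\chi(|x|)\,x^\perp(x^\perp)^T,\qquad x^\perp=(-x_2,x_1)^T,\quad0\le\chi\in C_c^\infty(0,1).
\]
Averaging over rotations commutes with $A_\theta$, and $A_\theta=-\Delta$ on radial functions. The record is therefore independent of $\chi$, for every $u_0$. A few more thermometers remove such obstructions in any dimension.

\begin{theorem}\label{thm:several}
Put $k=d(d+1)/2$. Under Assumption~\ref{A1}, the following holds almost surely. Let $\theta$ be a medium, and let $U\subset\Omega$ be an open set in which any two points are joined by a geodesic contained in $U$. Then, for all $(\xi_1,\dots,\xi_k)\in U^k$ outside a Lebesgue null set that depends only on $\theta$ and $U$, the records at $\xi_1,\dots,\xi_k$ identify $\theta$ on $U$ among all media. Under the hypotheses of Lemma~\ref{lem:convex}, one can take $U=\Omega$.
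\end{theorem}

\begin{proof}
Let $u_0$ be generic and fix $x\in U$. For $\xi\in U\setminus\{x\}$, choose measurably a geodesic in $U$ from $\xi$ to $x$, and let it arrive at $(x,\eta(\xi))$. For a symmetric matrix $H_0\ne0$, the points $\xi$ with $H_0\eta(\xi)\cdot\eta(\xi)=0$ lie in the image of a quadric cone under the exponential map at $x$. They form a null set.

Let $\mathcal S_j$ be the space of symmetric matrices whose quadratic forms vanish at $\eta(\xi_1),\dots,\eta(\xi_j)$, so that $\dim\mathcal S_0=k$. If $\mathcal S_j\ne\{0\}$, then $\dim\mathcal S_{j+1}<\dim\mathcal S_j$ for almost every $\xi_{j+1}$. By Fubini's theorem, $\mathcal S_k=\{0\}$ for almost every $k$-tuple. Discard the exceptional tuples for all $x$ in a countable dense subset of $U$. For the remaining tuples, \eqref{null} gives $H=0$ on $U$. Since $U$ is visible from $\xi_1$, Lemma~\ref{lem:lower} applies.
\end{proof}

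\section{Application to parameter identification with LMMSS}\label{sec:app}

In computations, both the unknowns and the readings are finite in number. Consider a model
\[
\theta(a)=\theta_0+a_1\theta_1+\dots+a_n\theta_n,\qquad a\in\mathcal O,
\]
where $\mathcal O\subset\R^n$ is open, every $\theta(a)$ is a medium, and $\theta_1,\dots,\theta_n$ are linearly independent. We call the model \emph{normalized} if the heat capacity at some point of $\Omega$ does not depend on $a$. Given times $t_1,\dots,t_m\in I$ and a true parameter $a^*\in\mathcal O$, put
\[
F(a)=\big(y_{\theta(a),\xi}(t_i)-y_{\theta(a^*),\xi}(t_i)\big)_{i=1}^m,
\]
and let $J(a)$ be the Jacobian of $F$. For a matrix $L$ with $n$ columns, the LMMSS iteration of \cite{BGB} with unit steps is
\begin{equation}\label{lmmss}
a^{k+1}=a^k-(J_k^TJ_k+\lambda_kL^TL)^{-1}J_k^TF_k,\qquad\lambda_k=\|F_k\|_2^2,
\end{equation}
where $F_k=F(a^k)$ and $J_k=J(a^k)$. The reduction to $2n+1$ readings in the next proof follows Sontag \cite{Sontag}.

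\begin{theorem}\label{thm:lm}
Let $u_0$ be generic and $\xi\in\Omega$. Consider a normalized model whose media are all covered by Theorem~\ref{thm:iso}(a), all by Theorem~\ref{thm:iso}(b), or all by Theorem~\ref{thm:rect}. If $m\ge2n+1$, then for almost every $(t_1,\dots,t_m)\in I^m$ the following statements hold for every $a^*\in\mathcal O$ and every $L$.
\begin{itemize}
\item[(a)] The only zero of $F$ in $\mathcal O$ is $a^*$.
\item[(b)] $J(a)$ has full column rank on $\mathcal O$. In particular, the null spaces satisfy $\N(J(a))\cap\N(L)=\{0\}$, and $\|F(a)\|_2\ge c\|a-a^*\|_2$ near $a^*$.
\item[(c)] If $a^0$ is close enough to $a^*$, then \eqref{lmmss} converges quadratically to $a^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Psi(z,t)$ be either $y_{\theta(a),\xi}(t)-y_{\theta(a'),\xi}(t)$ with $z=(a,a')$, $a\ne a'$, or $\nabla_ay_{\theta(a),\xi}(t)\cdot v$ with $z=(a,v)$, $v\ne0$. In both cases $z$ ranges over an open subset of $\R^{2n}$, and $\Psi$ is analytic. By Section~\ref{sec:global} and the normalization, $\Psi(z,\cdot)$ does not vanish identically on $I$ for any $z$.

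At each zero of $\Psi$ there is therefore a $j\ge0$ with $\partial_t^j\Psi=0\ne\partial_t^{j+1}\Psi$. By the implicit function theorem, the zero set is covered by countably many smooth graphs $t=\tau_l(z)$. Any tuple $(t_1,\dots,t_m)$ at which some $\Psi(z,\cdot)$ vanishes lies in the image of one of the countably many maps $z\mapsto(\tau_{l_1}(z),\dots,\tau_{l_m}(z))$. These images have measure zero because $m>2n$. This proves (a) and (b).

For (c), let $e_k=a^k-a^*$. Then
\[
e_{k+1}=(J_k^TJ_k+\lambda_kL^TL)^{-1}\big[J_k^T(J_ke_k-F_k)+\lambda_kL^TLe_k\big].
\]
Near $a^*$ the inverse is bounded, by (b), and the bracket is $O(\|e_k\|_2^2)$.
\end{proof}

Consider now the coefficients used in \cite{BGB}, with the experiment replaced by one that satisfies our hypotheses. In the bioheat model, $\Omega$ is a rectangle, $K=\mathrm{Id}$ and $C=1$. By Theorem~\ref{thm:iso}(a), one thermometer, placed anywhere, determines every smooth nonnegative perfusion coefficient, with no knowledge of it near the boundary. Polynomial models of an isotropic conductivity are covered by Theorem~\ref{thm:iso}(b). Theorem~\ref{thm:rect} covers smooth anisotropic inclusions in a homogeneous orthotropic plate. It does not cover the affine orthotropic conductivity of \cite{BGB}, which is not constant near the boundary. That conductivity is determined among analytic media by almost every triple of thermometers in a small convex geodesic ball, by Theorem~\ref{thm:several} and analytic continuation.

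\section{Conclusion}\label{sec:final}

A small, known, random component of finite smoothness in the initial temperature makes one temperature history sufficient to determine several smooth functions of $d$ variables. We proved this, up to a constant factor, for isotropic media on the visible region, and for anisotropic media in a rectangle with constant diagonal diffusivity near the boundary. For normalized finite models of these media, the local hypotheses of LMMSS then hold at generic sampling times, and the only exact fit is the true medium.

These are uniqueness results for exact data. We have not proved a stability estimate, and the constants in Theorem~\ref{thm:lm} may deteriorate quickly with $n$. For nonanalytic media, the method gives no information on regions that no ray reaches. It also remains open whether one thermometer always suffices for anisotropic inclusions in a box of dimension $d\ge3$.

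\appendix

\section{A technical proof}

\begin{proof}[Proof of Lemma~\ref{lem:transform}]
Take $s_0=\nu+2$.

(a) Constants in this part may depend on $R$ and the known data, but exponents depend only on $d$. For $\zeta\in\Sigma$ and real $\mu$, both $|\mu\pm\zeta|$ are at least $1/2$, and one of them is at least $|\zeta|$. Hence
\[
\frac{1+\mu^2}{|\mu^2-\zeta^2|}\le1+\frac{2|1+\zeta^2|}{|\zeta|}\le c|\zeta| ,
\]
and the spectral theorem gives $\|R_\theta(\zeta^2)\|_{V'\to V}\le c|\zeta|$. Replacing $\theta$ by a complex triple $\theta'=(K',C',q')$ changes the form $\mathfrak a_\theta-\zeta^2C$ by at most $c|\zeta|^2\|\theta'-\theta\|_{C^0}$. By a Neumann series, $R'=R_{\theta'}(\zeta^2)$ is holomorphic in $\theta'$ and has norm at most $c|\zeta|$ on a ball
\begin{equation}\label{ball}
\|\theta'-\theta\|_{C^{s_0}}<c_0|\zeta|^{-3},
\end{equation}
where $c_0>0$ is small.

If $v=R'C'\varphi$, then $-\nabla\cdot(K'\nabla v)=C'\varphi+(\zeta^2C'-q')v$ in $\Omega$. By the interior estimates for strongly elliptic equations, each application of $R'C'$ gains two derivatives on compact subsets, up to order $\nu+2$, at the cost of a fixed power of $|\zeta|$. Since $g$ is smooth, $R'\ell$ lies in $H^{\nu+2}_{\rm loc}$ with a similar bound. Moreover,
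\[
\partial_z^jR_{\theta'}(z)=j!\,(R_{\theta'}(z)C')^jR_{\theta'}(z),
\]
and there are constants $c_j$ such that
\begin{equation}\label{chain}
\partial_\zeta^\nu\hat u(\zeta^2)=\sum_{\nu/2\le j\le\nu}c_j\,\zeta^{2j-\nu}\,(\partial_z^j\hat u)(\zeta^2).
\end{equation}
By \eqref{laplace}, every term of \eqref{chain} that contains $u_0$ has at least $\nu/2+1$ factors $R'C'$. Thus \eqref{chain} lies in $H^{\nu+2}_{\rm loc}\subset C^1$. Its $C^1$ norm on $\{x\in\Omega:\dist(x,\partial\Omega)\ge1/(2R)\}$ is at most
\[
c|\zeta|^{M_1}(1+\|u_0\|_{L^2}),
\]
with $M_1$ depending only on $d$. Being holomorphic with values in $V$ and locally bounded in this norm, it is holomorphic in this norm too.

Cauchy's estimates on \eqref{ball} bound its first two derivatives in $\theta$ by the same expression with exponent $M_1+6$. The set of media in (a) is convex, so the mean value theorem gives the Lipschitz bounds in $\theta$ and $\dot\theta$. The $C^1$ estimates give those in $\xi$. Apply these bounds with $\ell=0$ to treat $T_{\theta,\xi}$, and with $u_0=0$ to treat $b_{\theta,\xi}$. This proves (a) with $M=M_1+7$.

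(b) Fix $\theta$ and consider the contour $\mathcal C=\{-1/8+\rho e^{\pm i\pi/4}:\rho\ge0\}$. For $z$ on $\mathcal C$ or to its left,
\[
\Big|\mathfrak a_\theta(v,\bar v)-z\int_\Omega C|v|^2\Big|\ge c\big(\|v\|_{H^1}^2+|z|\,\|v\|_{L^2}^2\big).
\]
This inequality persists for complex $\theta'$ in a neighborhood of $\theta$ that does not depend on $z$. It gives $\|\hat u(z)\|_{L^2}\le c/|z|$ there. With $\mathcal C$ oriented upwards, the inversion formula
\[
u(\cdot,t)=\frac1{2\pi i}\int_{\mathcal C}e^{-tz}\hat u(z)\,dz
\]
shows that $u$ is holomorphic in $(t,\theta')$ for $|\arg t|<\pi/4$. Let $k=\lfloor d/4\rfloor+1$. The same formula gives
\[
\|\partial_t^ju(\cdot,t)\|_{L^2}\le c\,e^{t/8}(1+t^{-k}),\qquad t>0,\quad0\le j\le k .
\]
By the equation and interior regularity, these norms control $u(\cdot,t)$ in $H^{2k}_{\rm loc}\subset C^0$. Hence $y_{\theta',\xi}(t)$ is holomorphic and satisfies the same bound, uniformly in $\theta'$.

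Since $k\le\nu/2$, for $j\ge\nu/2$ and $z<-1/4$ we have
\[
(\partial_z^j\hat u)(z)(\xi)=\int_0^\infty t^je^{tz}\,y_{\theta',\xi}(t)\,dt,
\]
and this identity may be differentiated in $\theta'$. By analyticity in $t$, equality of two records on $I$, or vanishing of $\dot y_{\theta,\xi}$ on $I$, extends to all $t>0$. By \eqref{chain}, the corresponding statement for the transformed record holds on the segment of the imaginary axis in $\Sigma$. It holds on all of $\Sigma$ by analytic continuation.
\end{proof}

\end{document}
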